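# Which Input Saturations Preserve Nash Equilibrium Seeking by Gradient Play in Strongly Monotone Games?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector control input can be kept within its bounds in many ways. This paper determines which of them preserve the convergence of gradient play. Consider any fixed group of $N\ge3$ single-integrator players, each with its own odd Lipschitz actuator map satisfying a descent condition. We prove that the players converge globally in every Lipschitz, strongly monotone game if and only if every actuator map is a gradient. If one map is not, the same players have a periodic solution in a quadratic game. If that map preserves directions, two players and a zero-sum game suffice. We then consider Lipschitz limiters, which leave a convex input set unchanged and send all other commands to its boundary. The only limiter that is a gradient is the Euclidean projection. For the other odd limiters satisfying the descent condition, the cycle can be made attracting in a non-quadratic three-player game, where it also defeats consensus-based seeking for all large gains. Without oddness or descent, every limiter other than the projection still fails in a quadratic game, whose number of players depends on the limiter.

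## I. Introduction

Gradient play underlies many Nash equilibrium seeking strategies, including the consensus-based designs in [2] and [3]. Ye [1] introduced input bounds into this setting. She proved that clipping each partial gradient preserves global convergence in strongly monotone games, both with full information and over a network. High-order players and directed graphs were treated in [4]. Feedback from the measured actions of physical agents was studied in [5], where actuator limits are left for future work.

The analysis in [1] is for scalar actions, and its extension to vectors clips each coordinate. Vector inputs admit other choices. One may shorten the command while keeping its direction, as advocated in [6], or serve the channels in order of priority. These rules agree near the equilibrium, and they all work in strongly monotone potential games. A designer therefore needs to know whether the choice matters in general games.

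The Lyapunov function in [1] is an integral of the saturation, so its vector version requires the saturation to be a gradient. Such integrability conditions are familiar sufficient conditions in learning theory [7], [8], where particular non-integrable rules are known to fail. They also underlie $\delta$-passivity [9], [10] and the multivariable multipliers of [11]. However, the loss of a Lyapunov function does not imply the loss of convergence. The converse results in [10], [12] and [13] test a system against dynamic environments. The converse in [14] uses static games, but works through the linearization at the equilibrium, which cannot see a saturation. None of these decides the question for a given group of saturated players.

This paper shows that integrability is necessary. Its contributions are as follows.

1. For any fixed $N\ge3$ and any odd Lipschitz actuator maps satisfying a descent condition, convergence in all strongly monotone games is equivalent to every map being a gradient (Theorem 2). The maps and their dimensions may differ between players, and quadratic games are a complete test. For direction-preserving maps, two players suffice (Theorem 3).
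2. Among Lipschitz limiters, only the Euclidean projection is a gradient (Theorem 4). Under the hypotheses of item 1, every other limiter admits an attracting cycle, which fast communication does not remove (Theorem 5).
3. If the number of players is unrestricted, the projection is the only Lipschitz limiter that always works, with no symmetry or descent hypothesis (Theorem 6).

**Notations:** $|\cdot|$ is the Euclidean norm, $D\sigma$ is the Jacobian of $\sigma$, and $P_U$ is the Euclidean projection onto $U$. A map is *a gradient* if it equals $\nabla\Phi$ for a $C^1$ function $\Phi$. The upper right Dini derivative is $D^+$. For a complex vector, $^*$ denotes the conjugate transpose. The positive constant $C$ may change from line to line.

## II. Problem Formulation

Player $i\in\{1,\dots,N\}$ has action $x_i\in\mathbb R^{p_i}$, dynamics $\dot x_i=u_i$ and a $C^1$ cost $f_i(x)$. Write $F_i=\nabla_{x_i}f_i$ and $F=(F_1,\dots,F_N)$. Given actuator maps $\sigma_i:\mathbb R^{p_i}\to\mathbb R^{p_i}$, saturated gradient play is

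$$\dot x_i=-\sigma_i(F_i(x)).\tag{1}$$

Following [1], its distributed version on a connected undirected graph with adjacency matrix $[A_{ij}]$ is

$$\dot x_i=-\sigma_i(F_i(\hat x_i)),\qquad
\dot{\hat x}_{ij}=-\theta\Big(\sum_kA_{ik}(\hat x_{ij}-\hat x_{kj})+A_{ij}(\hat x_{ij}-x_j)\Big).\tag{2}$$

Here $\hat x_i=(\hat x_{i1},\dots,\hat x_{iN})$ is player $i$'s estimate of $x$, and $\theta>0$ is a gain.

**Assumption 1.** $F$ is globally Lipschitz, and $(x-x')^T(F(x)-F(x'))\ge m|x-x'|^2$ for some $m>0$ and all $x,x'$.

**Assumption 2 (descent).** Each $\sigma_i$ is globally Lipschitz, and $\inf_{|g|\ge r}g^T\sigma_i(g)>0$ for every $r>0$.

**Assumption 3.** Each $\sigma_i$ is odd.

We call a game *admissible* if it satisfies Assumption 1. Its unique Nash equilibrium is the zero of $F$. An affine map $F(x)=Hx+c$ comes from an admissible *quadratic* game exactly when the diagonal blocks of $H$ are symmetric and $H+H^T\succ0$.

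Let $U\subset\mathbb R^p$ be compact and convex, with $0$ in its interior. A *limiter* for $U$ is a globally Lipschitz map $\sigma$ with $\sigma(g)=g$ for $g\in U$ and $\sigma(g)\in\partial U$ for $g\notin U$. It confines the input to $-U$.

The problem is to find the actuator maps for which (1) and (2) converge in every admissible game.

**Remark 1.** If an admissible game has a potential, Assumption 2 makes that potential a strict Lyapunov function for (1). If all $\sigma_i$ are limiters, the equilibrium of every admissible game is locally exponentially stable. The failures below are therefore invisible both in optimization problems and, for limiters, in the linearization.

## III. Main Results

General actuator maps are treated first, followed by limiters.

### A. General actuator maps

#### 1) Sufficiency

The first result is the argument of [1, Theorems 1 and 2] in vector form.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold and every $\sigma_i$ is a gradient. Then the Nash equilibrium is globally asymptotically stable under (1), and under (2) for all sufficiently large $\theta$.

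*Proof:* The potential $\Phi_i(g)=\int_0^1g^T\sigma_i(tg)\,dt$ is positive definite. It grows at least logarithmically by Assumption 2. Hence $V=\sum_i\Phi_i(F_i(x))$ is positive definite about the equilibrium and radially unbounded.

Along any solution, $\dot F:=\frac{d}{dt}F(x(t))$ satisfies $\dot x^T\dot F\ge m|\dot x|^2$ and $|\dot F|\le C|\dot x|$ almost everywhere. Under (1), this gives $\dot V=-\dot x^T\dot F\le-m|\dot x|^2$, which proves the first claim.

Under (2), the stacked errors $\tilde x=(\hat x_i-x)_i$ satisfy

$$\dot{\tilde x}=-\theta\mathcal L\tilde x-\mathbf 1\otimes\dot x,\tag{3}$$

where $\mathcal L$ is symmetric positive definite by connectivity. Let $S=(\sigma_i(F_i(x)))_i$. Then $|\dot x+S|\le C|\tilde x|$, so

$$\tfrac{d}{dt}\big(V+\tfrac12|\tilde x|^2\big)\le-m|\dot x|^2+C|\dot x||\tilde x|-\theta\lambda_{\min}(\mathcal L)|\tilde x|^2.$$

For large $\theta$, the right side is at most a negative multiple of $|S|^2+|\tilde x|^2$. $\square$

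#### 2) Necessity for three or more players

**Theorem 2.** Fix $N\ge3$ and maps $\sigma_1,\dots,\sigma_N$ satisfying Assumptions 2 and 3. The following are equivalent.

(a) Every $\sigma_i$ is a gradient.

(b) In every admissible game, the Nash equilibrium is globally asymptotically stable under (1).

(c) In no admissible quadratic game does (1) have a nonconstant periodic solution.

The proof starts from a game in which every partial gradient stays on a line. This game conserves an energy, whatever the actuators are. A small coupling then moves one gradient off its line, and we compute the energy gained, as in the Melnikov method [15]. As a function of the energy, this gain is a convolution, which prevents it from vanishing identically.

*Proof:* Theorem 1 gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is clear. Suppose that $\sigma_1$ is not a gradient. Players $i>3$ receive the costs $|x_i|^2/2$ and stay at zero. Steps 1–3 are written for $n\in\{2,3\}$ players, since $n=2$ is needed later.

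*Step 1: a conservative game.* Call a unit vector $a_i\in\mathbb R^{p_i}$ *regular* if $\sigma_i$ is differentiable at almost every point of the line $\mathbb Ra_i$. Almost every unit vector is regular, by Rademacher's theorem and polar coordinates. For regular $a_1,\dots,a_n$, define

$$y_i=a_i^Tx_i,\qquad\rho_i(s)=a_i^T\sigma_i(sa_i),\qquad\varphi_i(s)=\int_0^s\rho_i(r)\,dr,$$

$$G_i(s)=\int_0^s\big(D\sigma_i(ra_i)^T-D\sigma_i(ra_i)\big)a_i\,dr.$$

Each $\varphi_i$ is even, and is strictly increasing and unbounded on $[0,\infty)$. Each $G_i$ is odd, Lipschitz and orthogonal to $a_i$.

Put $s=y_n$, $h=-\sum_{i<n}y_i$ and $\varphi=\sum_{i<n}\varphi_i$. Set $s_i=s$ for $i<n$ and $s_n=h$. The matrix $J$ defined by $(Jx)_i=s_ia_i$ is skew-symmetric and has zero diagonal blocks. For $F=Jx$, system (1) gives

$$\dot s=-\rho_n(h),\qquad\dot h=\varphi'(s).\tag{4}$$

It conserves $E=\varphi(s)+\varphi_n(h)$, whose positive level sets are closed curves without equilibria.

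Fix $R>0$. The solution of (4) from $(R,0)$ first reaches $(-R,0)$ at some time $\tau$. By oddness it is *antiperiodic*, meaning that it changes sign when $t$ increases by $\tau$. Let $x^0_i$ be the unique antiperiodic primitive of $-\sigma_i(s_i(t)a_i)$. Two antiperiodic functions with the same derivative coincide, so the $s$- and $h$-coordinates of $x^0$ are the given ones. Thus $x^0$ solves (1) for $F=Jx$.

*Step 2: persistence of the orbit.* Let $\Pi=\operatorname{diag}(a_ia_i^T)$. For any square matrix $B$ of the size of $J$, define along $x^0$

$$M(B)=\sum_{i=1}^n\int_0^\tau\big(G_i(s_i)-\dot x^0_i\big)^T(B\dot x^0)_i\,dt.\tag{5}$$

Since $G_i\perp a_i$, we have $M(\Pi)=-\sum_i\int_0^\tau\dot y_i^2\,dt<0$. Put $\lambda_0=-M(B)/M(\Pi)$. We claim that, as $\varepsilon\downarrow0$, there are $\lambda_\varepsilon\to\lambda_0$ such that (1) with

$$F(x)=Jx+\varepsilon(B+\lambda_\varepsilon\Pi)x\tag{6}$$

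has a periodic solution that tends to $x^0$.

Replace $\lambda_\varepsilon$ by a parameter $\lambda$. Start at $\xi\in x^0(0)+K$, where $K=\ker J=\{s=h=0\}$. For $\varepsilon=0$, the solution is $x^0(t)+\xi-x^0(0)$, and it crosses $\{h=0\}$ transversally at time $\tau$. For bounded $(\xi,\lambda)$ and small $\varepsilon$, there is therefore a nearby crossing point $X$, depending continuously on $(\xi,\lambda,\varepsilon)$.

Along the perturbed solution, put

$$b=(B+\lambda\Pi)x,\qquad d_i=a_i^T\big(\sigma_i(s_ia_i+\varepsilon b_i)-\sigma_i(s_ia_i)\big).$$

Then $\dot s=-\rho_n(h)-d_n$ and $\dot h=\varphi'(s)+\sum_{i<n}d_i$. These give the exact identity $\dot E=-\sum_i\dot s_id_i$. Consequently,

$$\frac{E(X)-E(\xi)}{\varepsilon}\longrightarrow\mathcal M(\xi,\lambda):=-\sum_i\int_0^\tau\dot s_i\,a_i^TD\sigma_i(s_ia_i)\,b_i\,dt,\tag{7}$$

locally uniformly, where the integral is taken along the unperturbed solution from $\xi$.

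To justify (7), let $\varepsilon\to0$ while $(\xi,\lambda)$ converges. The functions $s_i$ and $b_i$ converge in $C^1$, and $d_i/\varepsilon$ is bounded. The limiting $\dot s_i$ has finitely many zeros, and short intervals around them contribute arbitrarily little. On the remaining intervals, use $s_i$ as the variable of integration. Regularity of $a_i$ and dominated convergence then give the limit.

The function $\mathcal M$ is polynomial in $(\xi,\lambda)$. At $\xi=x^0(0)$, the function $b$ is antiperiodic. Moreover, $\dot s_iD\sigma_i(s_ia_i)^Ta_i$ is the derivative of the antiperiodic function $G_i(s_i)-\dot x_i^0$. Integration by parts has no net boundary term and gives

$$\mathcal M(x^0(0),\lambda)=M(B)+\lambda M(\Pi).$$

Thus the continuous maps

$$(\xi,\lambda)\mapsto\Big(P_K(X+\xi),\ \frac{E(X)-E(\xi)}{\varepsilon}\Big)$$

converge locally uniformly to $\big(2(\xi-x^0(0)),\mathcal M(\xi,\lambda)\big)$. The limit has a nondegenerate zero at $(x^0(0),\lambda_0)$. By invariance of the Brouwer degree, the perturbed maps have zeros tending to this point.

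At such a zero, $h(X)=0$ and $\varphi(s(X))=\varphi(R)$, with $s(X)$ near $-R$. Hence $s(X)=-R$ and $X+\xi\in K$. The first equation then gives $X=-\xi$. Oddness closes the orbit, which proves the claim.

*Step 3: detection of a non-gradient map.* We claim that a regular $a_1$, a unit vector $v\perp a_1$ and $R>0$ can be chosen so that

$$\mathcal I:=-\int_0^\tau v^TG_1(s)\,\rho_{n-1}(s)\,dt>0.\tag{8}$$

Suppose first that $G_1\equiv0$ for every regular $a_1$. Let $\Phi(g)=\int_0^1g^T\sigma_1(tg)\,dt$. For $g\ne0$ on a regular line, dominated convergence gives

$$\nabla\Phi(g)=\int_0^1\big(\sigma_1(tg)+tD\sigma_1(tg)^Tg\big)dt=\int_0^1\frac{d}{dt}\big(t\sigma_1(tg)\big)dt=\sigma_1(g).$$

The locally Lipschitz function $\Phi$ thus has the continuous gradient $\sigma_1$ almost everywhere, and hence everywhere. This contradicts the hypothesis. We can therefore fix $a_1$ and $v\perp a_1$ with $v^TG_1\not\equiv0$.

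On $[0,\tau]$, the variable $s$ decreases from $R$ to $-R$, and $h=\varphi_n^{-1}(E-\varphi(s))\ge0$ with $E=\varphi(R)$. Using evenness and substituting $u=\varphi(s)$, we obtain

$$\mathcal I=-2\int_0^Eq(u)\,k(E-u)\,du,\qquad
q(\varphi(s))=\frac{v^TG_1(s)\rho_{n-1}(s)}{\varphi'(s)},\qquad k=(\varphi_n^{-1})'.$$

The function $q$ is locally bounded, continuous on $(0,\infty)$ and not identically zero. The function $k$ is positive and locally integrable on $[0,\infty)$. Neither depends on $R$.

Titchmarsh's theorem [16] states that if two locally integrable functions on $[0,\infty)$ have zero convolution, then one of them vanishes almost everywhere. Hence $\mathcal I\ne0$ for some $R$. Replacing $v$ by $-v$ if necessary proves (8).

*Step 4: the game.* Take $n=3$ and define a skew-symmetric matrix $B_0$ by

$$(B_0x)_1=v\,y_2,\qquad(B_0x)_2=-a_2\,v^Tx_1,\qquad(B_0x)_3=0.$$

Skew-symmetry, $G_2\perp a_2$ and $\dot y_2=-\rho_2(s)$ give $M(B_0)=\mathcal I>0$. Fix $\mu>0$ so small that $B=B_0+\mu I$ still satisfies $M(B)>0$. Then $\lambda_0>0$.

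For small $\varepsilon$, the matrix in (6) has symmetric diagonal blocks and symmetric part $\varepsilon(\mu I+\lambda_\varepsilon\Pi)\succ0$. It defines an admissible quadratic game, which has a nonconstant periodic solution by Step 2. Thus (c) fails. $\square$

**Remark 2.** Every continuous scalar map is a gradient, so the obstruction does not arise in [1]. Theorem 2 applies even when all players but one are the scalar clipped players of [1]. The games constructed are weakly damped, and no claim is made about games with a prescribed condition number.

#### 3) Two players

Call $\sigma$ *direction-preserving* if $\sigma(g)$ is a nonnegative multiple of $g$ for every $g$.

**Theorem 3.** Let $N=2$ and let Assumptions 2 and 3 hold. If $\sigma_1$ is direction-preserving and is not a gradient, then (1) has a nonconstant periodic solution in an admissible quadratic zero-sum game.

*Proof:* Use Steps 1–3 above with $n=2$. Direction preservation gives $x_1^0=y_1a_1$. Let

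$$B=\operatorname{diag}\big(va_1^T+a_1v^T+\Lambda(I-a_1a_1^T),\ \mu I\big).$$

Then $(B\dot x^0)_1=v\dot y_1$, so $M(B)=\mathcal I+O(\mu)$, independently of $\Lambda$. Choose $\mu>0$ small, so that $\lambda_0>0$, and then choose $\Lambda>1/\lambda_0$.

For small $\varepsilon$, the matrix $B+\lambda_\varepsilon\Pi=\operatorname{diag}(Q_1,Q_2)$ is symmetric positive definite. Hence (6) is the pseudo-gradient of the admissible game

$$f_1=-f_2=y_1y_2+\tfrac\varepsilon2x_1^TQ_1x_1-\tfrac\varepsilon2x_2^TQ_2x_2.\tag{9}$$

Step 2 supplies the periodic solution. $\square$

### B. Limiters

Throughout this subsection, $r_0$ denotes the radius of the largest ball about $0$ contained in $U$, or the least such radius when there are several sets.

#### 1) Uniqueness of the projection

**Theorem 4.** A limiter $\sigma$ for $U$ is a gradient if and only if $\sigma=P_U$.

*Proof:* The projection is the gradient of $\Psi(g)=\max_{u\in U}(u^Tg-|u|^2/2)$. Conversely, let $\sigma=\nabla\Phi$ with $\Phi(0)=0$. Then $\Phi(g)=|g|^2/2$ on $U$. For $q=P_U(g)$, every $u\in U$ satisfies $u^T(g-q)\le q^T(g-q)$. Integrating $\sigma$ from $q$ to $g$ gives

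$$\Phi(g)\le|q|^2/2+q^T(g-q)=\Psi(g).$$

For the reverse inequality, fix $0<\lambda<1$ and let $\Theta=\Phi-\lambda\Psi$. On $U$, we have $\Theta=(1-\lambda)|g|^2/2$. The open ball of radius $(1-\lambda)r_0$ about $\lambda P_U(g)$ lies in the interior of $U$. For $g\notin U$ we have $\sigma(g)\in\partial U$, and so $|\nabla\Theta(g)|\ge(1-\lambda)r_0$. It follows that every sequence along which $\nabla\Theta\to0$ converges to $0$.

Thus $\Theta$ satisfies the Palais–Smale condition, vanishes at $0$ and is a positive constant on the sphere $|g|=r_0$. If it were negative somewhere, the mountain pass theorem [17] would give a critical point with positive value. But $0$ is the only critical point. Hence $\Phi\ge\lambda\Psi$, and letting $\lambda\uparrow1$ completes the proof. $\square$

Projections satisfy Assumption 2, because $g^TP_U(g)\ge|P_U(g)|^2$. Theorem 1 therefore applies to them for all input sets, symmetric or not.

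#### 2) Attracting cycles and distributed seeking

**Theorem 5.** Let $N\ge3$, and let the $\sigma_i$ be limiters satisfying Assumptions 2 and 3. Suppose that one of them is not the Euclidean projection. Then there is an admissible game in which (1) has an exponentially stable periodic orbit. In this game, for every connected undirected graph and all sufficiently large $\theta$, strategy (2) fails to converge from a nonempty open set of initial states.

*Proof:* By Theorem 4, Step 4 above applies. The decoupled players $i>3$ are locally exponentially stable and can be ignored. Let $\gamma$ be the periodic solution of (6). It tends to $x^0$ in $C^1$, and $\dot\gamma$ is Lipschitz uniformly in $\varepsilon$. We modify the costs near two arcs of $\gamma$.

*Step 1: modification near one arc.* Take orthonormal coordinates $(y,u,z)$, each belonging to a single player, with $y$ scalar. After translating $y$, suppose that an arc of $\gamma$ has the form

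$$u=\Gamma(y),\qquad z=Z(y),\qquad|y|\le\eta,$$

with $|\dot y|$ bounded away from zero. The functions $\Gamma$ and $Z$ are $C^{1,1}$. Suppose also that:

- the owners of $u$ have gradients of norm less than $r_0/2$ along the arc, and $y$ belongs to another player;
- $\kappa:=\sup|\Gamma'|$ satisfies $\ell\kappa^2\le1/2$, where $\ell\ge1$ is a Lipschitz constant for all $\sigma_i$.

Let $b>0$ be a Lipschitz constant of (6) with respect to $u$. Put $e=u-\Gamma(y)$ and $d=z-Z(y)$. Add $\Lambda W$ to every cost, where $\Lambda>0$ and

$$W=\beta(y)\,\zeta(d)\,\psi(e),\qquad\psi(e)=\tfrac12|e|^2\chi(|e|).$$

The functions $\beta,\zeta,\chi$ are smooth, with values in $[0,1]$. The function $\beta$ is positive exactly on $(-\eta,\eta)$. The cutoffs $\zeta$ and $\chi$ equal $1$ near $0$, and their supports are so small that the support of $W$ meets $\gamma$ only in the arc. We also require $\chi(r)=0$ for $r\ge\delta$ and $|r\chi'|+|r^2\chi''|\le\delta$. A slowly varying function of $\ln r$ meets these requirements.

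Now $|\psi|+|\nabla\psi|=O(\delta)$ and $\nabla^2\psi\succeq-O(\delta)I$. Therefore, almost everywhere,

$$\nabla^2W=\beta\zeta\,(De)^T\nabla^2\psi\,De+O(\delta)\succeq-O(\delta)I.$$

For any $\varepsilon$ and $\Lambda$, the game thus remains admissible if $\delta$ is chosen last and small enough. Since $\nabla W=0$ on $\gamma$, the orbit is unchanged.

*Step 2: effect on nearby solutions.* From here on, $C$ is independent of $\varepsilon$, $\Lambda$ and the cutoffs. The neighborhood of $\gamma$ in which we work may depend on them.

Near the arc, the modification adds $\Lambda\beta e$ to the $u$-components of $F$. It adds $-\Lambda\beta\,\Gamma'^Te+\frac12\Lambda\beta'|e|^2$ to the $y$-component. The owners of $u$ remain unsaturated. Compare the velocity with that at the point of the arc having the same $y$. Where $\Lambda|e|\le b$, this gives

$$\begin{aligned}
D^+|e|&\le-\tfrac12\Lambda\beta|e|+C(|d|+b|e|),\\
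D^+|d|&\le C\big(\kappa\Lambda\beta|e|+|d|+b|e|\big).
\end{aligned}\tag{10}$$

Let $\nu=|e_{\rm in}|+|d_{\rm in}|$ be the deviation on entry. Adding a fixed large multiple of the first inequality to the second removes $\Lambda$. Hence $|e|+|d|\le C\nu$ during the passage. Integrating the first inequality then gives $\int\Lambda\beta|e|\,dt\le C\nu$. Variation of constants in (10) yields

$$|e_{\rm out}|\le o(1)\nu,\qquad|d_{\rm out}|\le C\big(|d_{\rm in}|+(\kappa+b)\nu\big).\tag{11}$$

Here $o(1)\to0$ as $\Lambda\to\infty$, because $\beta>0$ on $(-\eta,\eta)$.

*Step 3: the two arcs.* Let $w$ be the component of $x_3$ orthogonal to $a_3$. The map (6) depends on $w$ only through the term $\varepsilon\mu w$ in $F_3$.

Place the first arc near $t=\tau/2$, where $s=0$. Take $y=y_3$, $u=(x_1,x_2)$ and $z=w$. On this arc, $F_1$, $F_2$ and $\kappa$ are $O(\eta+\varepsilon)$. The conditions of Step 1 therefore hold for a small fixed $\eta$.

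By (11), an entering deviation of size $\nu$ leaves with size at most $C\nu$ in $w$ and $o(1)\nu$ in the other coordinates. Gronwall's inequality keeps these sizes below $C\nu$ and $(o(1)+C\varepsilon)\nu$, respectively, up to the second arc.

Place the second arc near $t=\tau$, where $h=0$. Take $y=y_2$ and $u=w$, and let $z$ contain the remaining coordinates. This arc is omitted if $p_3=1$. Player 3 is unsaturated here and $\dot w=-\varepsilon\mu w$ on $\gamma$, so $\kappa+b\le C\varepsilon$. By (11), the whole deviation on exit is at most $(o(1)+C\varepsilon)\nu$.

The rest of the turn multiplies the deviation by at most $C$. For small $\varepsilon$ and large $\Lambda$, the return map therefore reduces the distance to $\gamma$ by at least one half. This proves exponential orbital stability.

*Step 4: the distributed strategy.* Fix this game. Limiters are bounded, so (3) gives $|\tilde x(t)|\le|\tilde x(0)|+O(1/\theta)$ for all $t\ge0$. The actions in (2) thus obey (1) up to an error that is uniformly small when $|\tilde x(0)|$ and $1/\theta$ are small.

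By Gronwall's inequality, this error moves each return point by a uniformly small amount. The contraction of Step 3 then keeps all successive returns in a small ball about the orbit. Solutions starting near $\gamma$ with small estimation errors circulate near it forever. $\square$

#### 3) Limiters without symmetry

Oddness excludes asymmetric input bounds. It can be dropped at the price of more players.

**Theorem 6.** Let all players use the same limiter $\sigma$ for $U$. Then (1) converges globally in every admissible game, with any number of players, if and only if $\sigma=P_U$. If $\sigma\ne P_U$, some admissible quadratic game has a nonconstant periodic solution.

The construction uses saturated players to move power between harmonics, as nonlinear capacitors do in the Manley–Rowe theory [18].

*Proof:* Sufficiency follows from Theorem 1. Let $\sigma\neq P_U$, so that $\sigma$ is not a gradient by Theorem 4. Put $\Delta(g)=g-\sigma(g)$, with Lipschitz constant $\ell$. All signals below are continuous and $2\pi$-periodic, and $\langle\cdot\rangle$ denotes the mean.

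Call a signal $\gamma$ *balanced* if $\langle\sigma(\gamma)\rangle=0$ and $\gamma$ lies outside the interior of $U$ for a fraction of the period less than $1/(2\ell)$. For a constant $c$, the condition $\langle\sigma(\gamma+c)\rangle=0$ reads

$$c=\langle\Delta(\gamma+c)\rangle-\langle\gamma\rangle.\tag{12}$$

Near a balanced signal, the right side is a contraction in $c$ with constant $1/2$. So if $\gamma$ is balanced and $r$ is uniformly small, then $\gamma+r+c(r)$ is balanced for a constant $c(r)$ depending continuously on $r$, with $c(0)=0$.

For a trigonometric polynomial $\gamma$ with $k$th harmonic $\gamma_k$, define

$$W_k=-\langle\sigma(\gamma)^T\dot\gamma_k\rangle=\langle\Delta(\gamma)^T\dot\gamma_k\rangle.$$

*Step 1: a source of power.* Since $\sigma$ is not a gradient, some smooth loop based at $0$ has $\oint\sigma^Tdg<0$. Traverse it smoothly in time $\delta$, and rest at $0$ for the remainder of the period.

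For small $\delta$, equation (12) is a contraction on $|c|\le r_0/2$. It gives a balancing offset of size $O(\delta)$, which keeps the circulation negative. Approximate the resulting signal in $C^1$ by a trigonometric polynomial and balance it again. This gives a balanced signal of some degree $K$ with $\sum_{k=1}^KW_k>0$.

*Step 2: transfer between harmonics.* Choose a unit vector $a$ with $r_0a\in\partial U$. A supporting hyperplane at this point also supports the inscribed ball, so $a^Tu\le r_0$ on $U$. Hence

$$a^T\Delta(\lambda a)\ge\lambda-r_0\quad\text{for }\lambda\ge r_0.$$

For small $\delta$, we also have $a^T\Delta(\lambda a)\le0$ when $-r_0-\delta\le\lambda\le-r_0$. Indeed, either $-r_0a$ is interior to $U$, or the same support argument applies there. Finally, $|\Delta(g)|\le\ell\max\{|g|-r_0,0\}$.

Fix $k\ge2$ and a small $\eta>0$. Let $s(t)$ be $\cos t+\eta\cos(kt-\pi/4)$, scaled to have maximum $1$. Then $|s|\le1$. Equality holds at one point near $0$ and, for odd $k$, at one further point near $\pi$. These extrema are nondegenerate, and $s\dot s_k>0$ at each of them, where $s_k$ is the $k$th harmonic of $s$.

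Consider $\gamma=(r_0+\delta)s\,a+c$. For $|c|\le\delta$, it leaves the open inscribed ball for a time $O(\delta^{1/2})$, and $|\Delta(\gamma)|=O(\delta)$. Thus (12) gives a balancing offset $c=O(\delta^{3/2})$.

At $c=0$, the inequalities above show that $W_k$ is positive and of exact order $\delta^{3/2}$. The offset changes it by only $O(\delta^2)$. Since $\gamma$ moves on a line, $\oint\sigma^Td\gamma=0$, and so $W_1=-W_k$. Reversing time reverses both signs.

We can therefore transfer arbitrarily small amounts in either direction between harmonics $1$ and $k$. Add finitely many such signals, with repetitions, to the signal of Step 1. Choose them so that the total $W_k$ is small and positive for each $2\le k\le K$. The total $W_1$ is then positive too. Stack all these signals as

$$\gamma(t)=\hat\gamma_0+\operatorname{Re}\sum_{k=1}^K\hat\gamma_ke^{\mathrm ikt},$$

and let $\sigma$ and $c(\cdot)$ act blockwise.

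*Step 3: the game.* Fix $0<\alpha<r_0/K$. For small $r$, let $\xi^r$ be the zero-mean primitive of $-\sigma(\gamma+r+c(r))$, and put

$$d_k(r)=\alpha^{-2}\langle e^{-\mathrm ikt}\hat\gamma_k^*\xi^r\rangle.$$

Integration by parts gives $\operatorname{Re}d_k(0)=W_k/(\alpha k)^2>0$. Fix a closed ball of signals $r$, in the uniform norm, on which all $\operatorname{Re}d_k(r)>0$.

Assign one player to each block of $\xi$. Introduce complex variables $z_{kl}$ for $1\le k\le K$ and $1\le l\le n$. The real and imaginary parts of each are the $a$-coordinates of two further players. The remaining coordinates of these players have cost $|\cdot|^2/2$ and stay at zero. Define

$$\begin{aligned}
F_\xi&=\frac{\xi}{n}+\hat\gamma_0+c(r)+\frac1{\alpha n}\operatorname{Re}\sum_{k,l}\hat\gamma_kz_{kl},\\
F_{kl}&=-\mathrm ikz_{kl}+\frac1n\big(d_k(r)z_{kl}-\alpha^{-1}\hat\gamma_k^*\xi\big).
\end{aligned}\tag{13}$$

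The couplings between $\xi$ and $z$ are skew-symmetric, and each player's own block is symmetric. For each fixed $r$, (13) is therefore an admissible quadratic game.

Set $\xi=\xi^r$ and $z_{kl}=e^{\mathrm ikt}(\alpha+\zeta_k)$. The equation $\dot z_{kl}=-F_{kl}$ becomes

$$n\dot\zeta_k=-d_k\zeta_k+\big(\alpha^{-1}e^{-\mathrm ikt}\hat\gamma_k^*\xi^r-\alpha d_k\big).$$

It has a unique periodic solution $\zeta_k^r$, which depends continuously on $r$. The forcing has zero mean, so $\zeta_k^r$ has zero mean and $\|\zeta_k^r\|_\infty\le2\pi\|\dot\zeta_k^r\|_\infty$. The equation then shows that both norms are $O(1/n)$, uniformly in $r$. In particular, $|\dot z_{kl}|<r_0$ for large $n$. These players are thus unsaturated and obey (1).

The remaining players obey (1) if $F_\xi=\gamma+r+c(r)$, that is, if

$$r=\frac{\xi^r}{n}+\frac1\alpha\operatorname{Re}\sum_k\hat\gamma_ke^{\mathrm ikt}\zeta_k^r.$$

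The right side depends continuously on $r$ and has $C^1$ norm $O(1/n)$. For large $n$, it maps the ball into a compact subset of itself. Schauder's theorem gives a fixed point, and hence a periodic solution. The solution is nonconstant because the $z_{kl}$ rotate. $\square$

## IV. Examples

### A. Clipping and direction-preserving scaling

Consider velocity-actuated planar vehicles with input set $U=[-1,1]^2$, as in [1] up to scale. Clipping each coordinate is the projection onto $U$, so it converges in every admissible game.

Now let the first vehicle use $\sigma_1(g)=g/\max\{1,\|g\|_\infty\}$. Take $a_1=(4,3)^T/5$ and $v=(3,-4)^T/5$. For $|s|\le5/4$ we have $G_1(s)=0$. For $|s|>5/4$,

$$\rho_1(s)=\tfrac54\operatorname{sgn}s,\qquad v^TG_1(s)=-\tfrac{15}{16}\operatorname{sgn}(s)\ln\tfrac{4|s|}5.$$

With $n=2$, formula (8) becomes

$$\mathcal I=\frac{75}{64}\int_0^\tau\max\Big\{0,\ \ln\frac{4|s(t)|}{5}\Big\}dt.$$

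This is positive for every $R>5/4$. Two vehicles can therefore cycle in a game of the form (9), even though the first one exceeds its limit by an arbitrarily small amount.

More generally, direction-preserving scaling onto a symmetric set $U$ in dimension at least two is a gradient only when $U$ is a Euclidean ball. Indeed, a potential with a radial gradient is constant on spheres. Theorem 3 applies to every other symmetric input set.

### B. Channels with priorities

Let two channels share the budget $|u^1|+|u^2|\le1$. Clip the first command to $[-1,1]$, and clip the second to the budget that remains. This is an odd limiter with $g^T\sigma(g)\ge|\sigma(g)|^2$. It sends $(1,1)$ to $(1,0)$, whereas the projection gives $(1/2,1/2)$. By Theorem 5, one such player and two scalar clipped players have an attracting cycle in some admissible game.

## V. Conclusions

For three or more players with odd Lipschitz actuator maps satisfying the descent condition, gradient play converges in all admissible games exactly when every map is a gradient. The integral Lyapunov function of [1] thus covers every such case in which universal convergence holds. Among limiters, the Euclidean projection is the only choice that works for all admissible games and all numbers of players. Two questions are left open: the case of two players with maps that do not preserve directions, and whether a fixed number of players suffices without oddness.
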